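# On the Number of Updates of Asynchronous Value Iteration from Admissible Vectors

Claude

*Autonomous unpublished manuscript*

Value iteration solves a stochastic shortest-path problem in polynomial time from every admissible vector when $\|J^*\|/\underline g$ is polynomially bounded. We show that this guarantee is lost when the states are updated one at a time in order of priority. On an acyclic model with costs in $[1,3]$ and $\|J^*\|/\underline g=|S|$, prioritized sweeping and the largest-residual rule need more than $2^{|S|/4}$ updates to bring the error from 3 to below 1. The initial vector is admissible and violates consistency at a single state. We also determine the largest number of significant updates over all update orders, up to a constant factor in the exponent, and show that a small change to the largest-residual rule makes it polynomial. The main proof uses the sizes of the residuals as a clock that drives a chain of frequency doublers.

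*Key words:* stochastic shortest-path problems; asynchronous value iteration; prioritized sweeping; inconsistent heuristics

*MSC subject classification:* Primary: 90C40, 68Q25; secondary: 68T20

**1. Introduction.** A stochastic shortest-path problem (SSP) asks for a policy that drives a controlled Markov chain to a target at least expected cost (Bertsekas and Tsitsiklis [4]). Most methods for it repeat one operation, the Bellman update, which recomputes the value of a state from the values of its successors.

These methods are of two kinds. Synchronous value iteration updates all the states in every round. Asynchronous methods pick one state at a time, so as to work only where the values are changing. A standard choice is the state whose value would change most, or is estimated to change most; see Moore and Atkeson [14], Andre et al. [1], and Wingate and Seppi [17].

Bonet [5] bounded the convergence time of the synchronous method by a polynomial in the number of states and the ratio $\kappa$ between the largest optimal cost and the smallest one-step cost. His analysis starts from a *consistent* vector, one with $0\le J\le TJ$. Values then only rise, so at most $\|J^*-J\|_{L_1}/\epsilon$ updates can exceed $\epsilon$ [5, Lemma 4.3]. A comparison argument extends his bound on the convergence time to all *admissible* vectors, those with $0\le J\le J^*$ [5, Corollary 4.1].

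In this paper we ask whether the count of updates extends to admissible vectors as well. The count has a virtue that the rest of the analysis lacks: it holds for every order of the updates. It is the basis of the bound for the Find-and-Revise family of heuristic search algorithms (Bonet and Geffner [6]).

The answer is negative, even for the usual orders. Prioritized sweeping and the largest-residual rule can make exponentially many updates of constant size, under any tie-breaking, on models that the synchronous method solves exactly with quadratically many. For the largest-residual rule, the same happens from the zero vector in discounted models with polynomial effective horizon and costs of both signs. Over all orders, we show that the worst-case count is $\binom{d+h}{d}^{\Theta(1)}$, where $d$ is the number of nontarget states and $h$ is about $\kappa\ln(\|J^*\|/\epsilon)$.

Earlier results do not decide the question. Li and Littman [10] prove asymptotic convergence of prioritized sweeping. If every state has one control the problem is linear, and greedy relaxation has a geometric rate in a weighted $L_1$ norm (Frommer and Szyld [7]). Values that move in both directions also arise in recent planners, such as that of Schmalz and Trevizan [16], who prove termination but no bound on the time. The hardness results of Balaji et al. [2] concern the synchronous method over exponentially long horizons.

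The closest lower bounds that we know are the exponential examples for deterministic shortest paths of Johnson [9] and Martelli [12], the latter for A\* with an inconsistent heuristic; see also Bertsekas and Tsitsiklis [3, §6.4]. There each label moves in one direction, so exponentially many changes must be exponentially small relative to the range of the labels. In our example the values oscillate, and the total distance that they travel is exponential.

Section 2 gives the notation and the elementary facts that we use, and §3 gives the assumptions. Section 4 states the main results and then proves them. Section 5 describes a polynomial variant of the largest-residual rule, and §6 closes with some open problems.

**2. Definitions, notation, and known facts.** A model consists of:

S1. a finite set $S$ of states, containing an absorbing and cost-free target $t$;

S2. a finite nonempty set $U(s)$ of controls at each state;

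S3. transition probabilities $p(s,u,s')$; and

S4. costs $g(s,u)>0$ for $s\ne t$, the least of which is $\underline g$.

All value vectors vanish at $t$. The Bellman operator is

$$(TJ)(s)\doteq\min_{u\in U(s)}\Big\{g(s,u)+\sum_{s'}p(s,u,s')J(s')\Big\},$$

the optimal cost vector is $J^*$, and $\|\cdot\|$ is the sup norm. We write

$$d\doteq|S|-1,\qquad \kappa\doteq\|J^*\|/\underline g,\qquad \gamma\doteq1-1/\kappa .$$

The *residual* at $s$ is $(TJ-J)(s)$, and the *error* of $J$ is $\|J^*-J\|$. (The latter is called the residual in [5].) The relative error of an admissible vector is $\delta(J)\doteq\max_{s\ne t}\,(1-J(s)/J^*(s))$.

An *update* at $s\neq t$ replaces $J(s)$ by $(TJ)(s)$ and leaves the other entries unchanged. Its *size* is the absolute value of the change. A *run* is a sequence of updates. We consider two rules for generating runs, with ties broken arbitrarily.

R1. (*Largest residual*) Update a state that maximizes $|(TJ-J)(s)|$.

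R2. (*Prioritized sweeping* [14]) Keep a priority for each state, initially the absolute value of its residual. Update a state $s$ of largest priority and set its priority to zero. If the update had size $\Delta$, raise the priority of each $s'$ to $\max_u p(s',u,s)\Delta$, unless it is already larger.

We need the following facts.

(a) $T$ is monotone and $TJ^*=J^*$. Hence updates preserve admissibility, and they preserve consistency. Consistent vectors are admissible.

(b) For $0\le\lambda\le1$ and $s\ne t$, we have $T((1-\lambda)J)(s)\ge(1-\lambda)(TJ)(s)+\lambda\underline g$.

(c) If $J$ is admissible, then no update increases $\delta(J)$, and

$$\|J^*-J\|\le\delta(J)\|J^*\|\le\kappa\|TJ-J\|. \tag{1}$$

(d) In a run from a consistent vector $J$, the sizes of the updates sum to at most $\|J^*-J\|_{L_1}$.

Fact (b) is immediate from the definition of $T$. Its use to control relative errors follows Lincoln and Rantzer [11]. For (c), put $\delta=\delta(J)$. By (a) and (b), $TJ\ge(1-\delta)J^*+\delta\underline g$ off the target. This proves the first claim, and evaluation at a state attaining $\delta$ gives (1). Hansen [8] gives related bounds. Fact (d) is the counting argument of [5, 6].

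By (1) and (d), rule R1 halves $\|TJ-J\|$ within $2d\kappa$ updates when it starts from a consistent vector. Our lower bounds should be compared with this.

**3. Assumptions.** We make the usual assumption under which $J^*$ is finite and is the unique fixed point of $T$ [4].

ASSUMPTION 3.1. *Some stationary policy reaches the target with probability one from every state.*

The second assumption specifies the kind of asynchrony.

ASSUMPTION 3.2. *Updates are performed one after another, and each reads the current values.*

Thus the slow behavior found below owes nothing to communication delays. We do not assume that every state is eventually updated. The upper bounds allow self-loops. The SSPs used for the lower bounds have none outside the target, so they satisfy all the assumptions of [5].

**4. Number of updates from an admissible vector.** The first theorem is our main result.

THEOREM 4.1. *For every $L\ge1$ there are a model with $|S|=4L+4$ and an admissible vector $J$, both of encoding length polynomial in $L$, with the following properties.*

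(i) *The model is acyclic apart from the target. Each state has at most two controls and at most two successors. The nontarget costs lie in $[1,3]$, and $\kappa=|S|$.*

(ii) *$\|J^*-J\|=3$, and the inequality $J\le TJ$ fails at exactly one state.*

(iii) *Under* R1 *or* R2, *with any tie-breaking, each of the first $2^{|S|/4}$ updates has size greater than 2 and leaves an error of at least 1.*

REMARKS. On an acyclic model, synchronous value iteration reaches $J^*$ in $d$ rounds. Also, the $r$th state in a topological order starting from the target can change at most $2^{r-1}$ times in any run. So the exponent in (iii) has the largest possible order for acyclic models.

All controls in our model are optimal, but the delay affects policies too. The proof exhibits a state $z$ with $J^*(z)=1$ whose value stays at 0. Add a state of initial value 1 that can move to $z$ at cost 1 or to $t$ at cost $3/2$. The greedy control there is wrong for the whole period.

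Nor does it help to update only states that the greedy policy can reach from a start state, as in [6]. One can add a start state that moves to every other state with positive probability.

The next theorem shows that a uniform contraction does not remove the difficulty.

THEOREM 4.2. *Let $L\ge1$ and $d=4L+3$. There is a discounted model of polynomial encoding length, with $2d+1$ states, at most two controls per state, costs in $[-4,4]$, and discount factor $1-1/(48d^2)$, on which* R1 *started from $J\equiv0$ has error at least 1 after $2^{L+1}$ updates, with any tie-breaking.*

We now turn to arbitrary orders. The following bound takes the place of (d).

THEOREM 4.3. *Let $J$ be admissible, let $\epsilon>0$, and let $h\ge0$ be an integer with $\delta(J)\gamma^h\|J^*\|\le\epsilon$. Every run from $J$ has fewer than $\binom{d+h}{d}$ updates of size greater than $\epsilon$.*

For $\epsilon<\|J^*\|$ one can always take $h=\lceil\kappa\ln(\|J^*\|/\epsilon)\rceil$.

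THEOREM 4.4. *Let $d\ge3$, $\kappa>1$, and $\epsilon>0$. Let $h$ be the least nonnegative integer with $\kappa\gamma^h\le\epsilon$, and suppose that $h\ge3$. There is a model with $d$ nontarget states, unit costs, and $\|J^*\|=\kappa$, in which some run from an admissible vector has at least*

$$\binom{\lfloor d/3\rfloor+\lfloor h/3\rfloor}{\lfloor d/3\rfloor}$$

*updates, all of size greater than $\epsilon$.*

The logarithms of these two bounds agree up to an absolute constant factor. In particular, a bad order can be exponential even for $\kappa=2$, if $\epsilon$ has about $d$ bits. For R1, both $d$ and $\kappa$ must grow.

COROLLARY 4.1. *Let $0<\epsilon<\|J^*\|$ and $h=\lceil\kappa\ln(2\kappa)\rceil$. From an admissible vector,* R1 *reaches error $\epsilon$ within $\binom{d+h}{d}\lceil\log_2(\kappa\|J^*\|/\epsilon)\rceil$ updates.*

PROOF. Let $R=\|TJ-J\|>0$. By (1), $\delta(J)\gamma^h\|J^*\|\le R/2$. Under R1, the size of each update is the current norm of the residual. By Theorem 4.3 this norm falls to $R/2$ within $\binom{d+h}{d}$ updates. It starts at no more than $\|J^*\|$, and by (1) it suffices to bring it to $\epsilon/\kappa$. □

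**4.1. Proofs.** The construction for Theorem 4.1 uses an idea familiar from digital circuits: combining a train of pulses with a delayed copy of itself doubles the number of pulses. The difficulty is to obtain delays when the algorithm, rather than an adversary, chooses the order. We arrange for every update to have size close to $3-\eta\tau$, where $\eta$ is small and $\tau$ is an integer. A rule that prefers large updates then treats $\tau$ as a date, and a slight attenuation acts as a delay.

Fix $L$ and set

$$d=4L+3,\qquad K=2^{L+2},\qquad \eta=\frac1{20dK^2},\qquad c_i=2^{L-i}\quad(0\le i\le L).$$

The nontarget states are

$$z,\ v,\ x_0,\ a_1,b_1,y_1,x_1,\ \dots,\ a_L,b_L,y_L,x_L,$$

and $\operatorname{rk}(s)\in\{1,\dots,d\}$ is the position of $s$ in this list. We say that $s$ *follows $s'$ with lag $c$* if $s$ has a single control, which leads to $s'$ with probability $1-\eta c$ and to $z$ with probability $\eta c$. The transitions are as follows, for $1\le i\le L$.

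- $z$ moves to $t$.
- $v$ follows $t$ with lag $2c_0$, and $x_0$ follows $v$ with lag 0.
- $a_i$ follows $x_{i-1}$ with lag $c_i$, and $b_i$ follows $a_i$ with lag $c_i$.
- $y_i$ has two deterministic controls, leading to $x_{i-1}$ and to $b_i$.
- $x_i$ follows $y_i$ with lag 0.

The successors of a state other than $z$ are its *inputs*. Define $V(t)=0$, $V(z)=1$, $V(v)=3$, $V(x_0)=4$, and

$$V(a_i)=4i+1,\quad V(b_i)=4i+2,\quad V(y_i)=4i+3,\quad V(x_i)=4i+4.$$

Choose the costs $g(s,u)=V(s)-\sum_{s'}p(s,u,s')V(s')$. They equal 1 at $z$ and at each $x_i$, $3-2\eta c_0$ at $v$, $1+(4i-1)\eta c_i$ at $a_i$, $1+4i\eta c_i$ at $b_i$, and 3 or 1 at $y_i$. Since $TV=V$, we have $J^*=V$, and part (i) holds.

Change variables to $f=J^*-J-1$, so that $f(t)=-1$. An update at $s$ replaces $f(s)$ by

$$(\Phi f)(s)\doteq\max_u\sum_{s'}p(s,u,s')f(s').$$

Start with $f(z)=0$, $f(v)=2$, and $f(x_0)=-1$. Define the remaining entries, in order of rank, by $f(s)=(\Phi f)(s)$. These entries lie in $[-1,0]$ and have polynomial length. The resulting $J$ is admissible and has error 3. Its only nonzero residuals are $1$ at $z$, $3-2\eta c_0$ at $v$, and $-3$ at $x_0$. This proves part (ii).

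As long as $f(z)=0$, an update at a follower with lag $c$ returns $1-\eta c$ times the value of its input. An update at $y_i$ returns the larger value of its two inputs. To describe the intended run, put

$$\operatorname{lo}(n)\doteq-(1-\eta n),\qquad \operatorname{hi}(n)\doteq2(1-\eta n),\qquad \ell_i\doteq2(c_1+\dots+c_i),$$

with $\ell_0=0$. Give each nontarget state other than $z$ a *script*, which is a list of nominal values indexed from 0.

- The script of $v$ is $\operatorname{hi}(0),\operatorname{lo}(2c_0)$.
- The script of $x_i$, and of $y_i$ when $i\ge1$, starts with $\operatorname{lo}(\ell_i)$ and continues with the pairs
$$\operatorname{hi}(2kc_i),\ \operatorname{lo}(\ell_i+2(k+1)c_i),\qquad k=0,\dots,2^i-1.$$
- The scripts of $a_i$ and $b_i$ are that of $x_{i-1}$ with $c_i$ and $2c_i$, respectively, added to every argument.

All arguments are integers in $[0,K]$. An *event* is a step between consecutive entries of a script. A step between $\operatorname{lo}(m)$ and $\operatorname{hi}(n)$ has size $3-\eta(m+2n)$, and we call $m+2n$ its *date*.

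Fix $i\ge1$ and $0\le k<2^{i-1}$. The $k$th pulse of $x_{i-1}$ and the corresponding events of level $i$ have dates $\ell_{i-1}+(12k+q)c_i$, with $q$ as in the table.

| State | Values of $q$ |
|---|---|
| $x_{i-1}$ | 0, 4 |
| $a_i$ | 3, 7 |
| $b_i$ | 6, 10 |
| $y_i$ and $x_i$ | 2, 4, 8, 10 |

Under R1, every event is *due* at its date. Under R2 the same holds, except that the four events of $y_i$ are due at $q=0,4,6,10$.

The *nominal update* of a follower adds its lag to the argument of its input's nominal value. The nominal update of $y_i$ takes the larger of its inputs' nominal values.

LEMMA 4.1. *Let $s$ be one of $a_i,b_i,y_i,x_i$ with $i\ge1$, and let its events be due at $\tau_1,\dots,\tau_N$. Its inputs have $N$ events in all, with due dates $\tau'_1<\dots<\tau'_N$, and*

$$\tau'_1\le\tau_1<\tau'_2\le\tau_2<\dots<\tau'_N\le\tau_N. \tag{2}$$

*After the first $j$ input events, where $0\le j\le N$, the nominal update of $s$ equals entry $j$ of its script.*

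PROOF. We verify (2) over one period of $q$, including the first input event of the next period when there is one. For $a_i$ it reads $0\le3<4\le7<12$. For $b_i$ it reads $3\le6<7\le10<15$. For $y_i$ under R1, and for $x_i$ under R2, it reads

$$0\le2<4\le4<6\le8<10\le10<12.$$

For $y_i$ under R2, and for $x_i$ under R1, we have $\tau_j=\tau'_j$.

For followers, the last assertion is the definition of their scripts. For $y_i$, write $c=c_i$, $n=4kc$, and $m=\ell_{i-1}+n$. During period $k$ the nominal values are as follows.

| Moment | $x_{i-1}$ | $b_i$ | Maximum |
|---|---|---|---|
| start | $\operatorname{lo}(m)$ | $\operatorname{lo}(m+2c)$ | $\operatorname{lo}(m+2c)$ |
| after $q=0$ | $\operatorname{hi}(n)$ | $\operatorname{lo}(m+2c)$ | $\operatorname{hi}(n)$ |
| after $q=4$ | $\operatorname{lo}(m+4c)$ | $\operatorname{lo}(m+2c)$ | $\operatorname{lo}(m+4c)$ |
| after $q=6$ | $\operatorname{lo}(m+4c)$ | $\operatorname{hi}(n+2c)$ | $\operatorname{hi}(n+2c)$ |
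| after $q=10$ | $\operatorname{lo}(m+4c)$ | $\operatorname{lo}(m+6c)$ | $\operatorname{lo}(m+6c)$ |

Since $\ell_i=\ell_{i-1}+2c$, the last column is the script of $y_i$. □

For the states in Lemma 4.1, call the $j$th input event the *cause* of the $j$th event of $s$. The event of $v$ is the cause of the second event of $x_0$, and both are due at $2c_0$. The event of $v$ has no cause. Neither does the first event of $x_0$, which is due at 0.

LEMMA 4.2. *Under either rule, the run begins by performing all the events, one per update, in nondecreasing order of due date. Each of these updates has size greater than 2.*

PROOF. Let $\xi=2\eta^2K^2$, so that $d\xi=\eta/10$. For $0\le c,n\le K$,

$$|(1-\eta c)\operatorname{hi}(n)-\operatorname{hi}(n+c)|=2\eta^2cn\le\xi,$$

and the same upper bound holds for $\operatorname{lo}$. Taking a maximum does not increase errors. Hence, while $f(z)=0$:

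$(*)$ If each nontarget input $s'$ of $s$ is within $\operatorname{rk}(s')\xi$ of its nominal value, then $(\Phi f)(s)$ is within $\operatorname{rk}(s)\xi$ of the nominal update.

Identify the $j$th update of a state with its $j$th event, and let $D$ be the set of events performed so far. We maintain three invariants.

1. Every update so far is an event. In particular, $z$ has not been updated.
2. $D$ contains the causes of its members, and no member of $D$ is due later than an event outside $D$.
3. Every value held so far by a scripted state $s$ is within $\operatorname{rk}(s)\xi$ of the corresponding script entry.

They hold initially, the third by $(*)$ and Lemma 4.1 with $j=0$. Suppose that they have held up to now and that some event remains.

Call a state *ready* if it has a next event, and that event either has no cause or has its cause in $D$. The *key* of a state is its absolute residual under R1 and its priority under R2. We claim that a scripted state that is not ready has key 0, and that a ready state whose next event is due at $\tau$ satisfies

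$$|\text{key}-(3-\eta\tau)|\le\eta/5. \tag{3}$$

Let $s$ be as in Lemma 4.1, and suppose it has performed $j$ events. By (2) and the second invariant, the input events in $D$ are either the first $j$ or the first $j+1$. The same reasoning at earlier moments shows that exactly $j$ of them had occurred when $s$ was last updated, or at the start if $j=0$.

In the first case $s$ is not ready. No input has changed since that moment, so its key is 0.

In the second case $s$ is ready, and exactly one input update has occurred since that moment. By Lemma 4.1 and $(*)$, the numbers $f(s)$ and $(\Phi f)(s)$ are within $\eta/10$ of entries $j$ and $j+1$ of the script. This proves (3) for R1. Under R2, the priority of a follower is $1-\eta c$ times the size of that input update, which equals its absolute residual. The priority of $y_i$ is the size of the input update itself, and the date of that update is the due date that we assigned to the event of $y_i$. So (3) holds for R2 as well.

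The state $v$ has key $3-2\eta c_0$ until it is updated, and key 0 afterward. By the second invariant, $v$ is not updated before the first event of $x_0$. Thus $x_0$ has key 3 until that event, and then behaves like any other follower. The claim is proved.

Among the remaining events with earliest due date, take one whose state has least rank. It is the next event of that state. Its cause, if any, is due no later and belongs to a state of smaller rank, so it lies in $D$. Hence some earliest remaining event belongs to a ready state.

Due dates are integers in $[0,3K]$. By (3), ready states have keys greater than 2, and a strictly earlier due date gives a strictly larger key. The key of $z$ is 1. The rule therefore selects a ready state whose event is earliest among all remaining events. The invariants persist, the third by $(*)$. The size of the update is at least $3-3K\eta-\eta/5>2$. □

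PROOF OF THEOREM 4.1. Parts (i) and (ii) were checked above. The state $x_L$ alone has $2^{L+1}=2^{|S|/4}$ events. By Lemma 4.2, all events are performed before $z$ is updated, and until then $J^*(z)-J(z)=1$. □

PROOF OF THEOREM 4.2. Discounting the previous model directly would disturb its dates. Instead we replace each nontarget state $s$ by two states $s^1$ and $s^2$, each with the controls of $s$. The first decides when $s$ is updated, and the second carries an amplified copy of its value. Put

$$\alpha=\frac1{12d},\qquad A_s=1+2\alpha-\frac{\alpha\operatorname{rk}(s)}d,\qquad \beta=1-\frac1{48d^2}.$$

Then $A_s\ge1+\alpha$ and $0<A_s-3\alpha<1$. For each nontarget successor $r$ of $s$, define the weights

$$w(s^1,u,r^2)=\frac{p(s,u,r)}{A_r},\qquad w(s^2,u,r^2)=(A_s-3\alpha)\frac{p(s,u,r)}{A_r}.$$

Also set $w(s^2,u,s^1)=3\alpha$. All other weights are zero.

The weights leaving $s^1$ under a control sum to at most $1/(1+\alpha)\le\beta$. For a nontarget successor $r$ we have $A_s+\alpha/d\le A_r\le1+2\alpha$, and so

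$$3\alpha+\frac{A_s-3\alpha}{A_r}=1-\frac{A_r-A_s-3\alpha(A_r-1)}{A_r}\le1-\frac{\alpha/d-6\alpha^2}{2}=\beta.$$

Since also $3\alpha\le\beta$, the weights leaving $s^2$ sum to at most $\beta$. Use discount factor $\beta$ and transition probabilities $w/\beta$. Send the remaining probability to an absorbing cost-free state.

Write $e=J^*-J$ for the error vector in the model of Theorem 4.1, and $e_0$ for its initial value. An update there replaces $e(s)$ by $(\Phi e)(s)$, with $e(t)=0$. Define

$$W(s^1)=e_0(s),\qquad W(s^2)=A_se_0(s),$$

so that $0\le W\le4$. As in potential-based shaping (Ng et al. [15]), give control $u$ at a new state $x$ the cost $W(x)-\sum_{x'}w(x,u,x')W(x')$. These costs lie in $[-4,4]$, and the optimal cost vector is $W$. From the zero vector, the error $\hat e$ starts at $W$, and an update at $x$ replaces $\hat e(x)$ by $\max_u\sum_{x'}w(x,u,x')\hat e(x')$.

Suppose that $\hat e(s^1)=e(s)$ and $\hat e(s^2)=A_se(s)$ for all $s$, as is true initially. Let $\rho=|\Phi e-e|$, and suppose that $\rho\not\equiv0$. The absolute residuals at $s^1$ and $s^2$ are $\rho(s)$ and $(A_s-3\alpha)\rho(s)$. Hence R1 updates some $s^1$ with $\rho(s)$ maximal.

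Only $s^2$ depends on $s^1$. Its absolute residual becomes $A_s\rho(s)$, which is strictly the largest, so $s^2$ is updated next. The relation between $\hat e$ and $e$ is then restored, with $e$ updated at $s$. Each pair of updates thus reproduces one step of R1 in the original model. By Lemma 4.2, the error at $z^1$ is still 1 after $2^{L+1}$ updates. □

For Theorem 4.3 we record how each value was computed. A *term for $s\neq t$* is either the *leaf* $s$ or a *compound* expression $s(\omega_r:r\ne t)$, where each $\omega_r$ is a term for $r$. At the start of a run every state holds its leaf. An update at $s$ gives $s$ the compound term whose arguments are the terms currently held.

The value of the leaf $s$ is $J(s)$. The value of a compound term for $s$ is $(TY)(s)$, where $Y$ lists the values of its arguments. Thus the term held by a state evaluates to the current value of that state. By (a) and (c), every term for $s$ has its value in $[(1-\delta)J^*(s),J^*(s)]$, where $\delta=\delta(J)$.

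Any two terms for the same state *agree to depth 0*. They agree to depth $h\ge1$ if both are leaves, or if both are compound and their corresponding arguments agree to depth $h-1$. Call an update *$h$-novel* if the old and new terms do not agree to depth $h$.

LEMMA 4.3. *The values of two terms that agree to depth $h$ differ by at most $\delta\gamma^h\|J^*\|$.*

PROOF. Let the values be $y$ and $y'$. By symmetry it suffices to show that $y'\ge(1-\delta\gamma^h)y$. For $h=0$ this follows from the range just stated, and for two leaves it is trivial. Otherwise put $\lambda=\delta\gamma^{h-1}$. By induction, the argument vectors satisfy $Y'\ge(1-\lambda)Y$. Facts (a) and (b), together with $y\le\kappa\underline g$, give

$$y'\ge(1-\lambda)y+\lambda\underline g\ge(1-\lambda\gamma)y. \qquad\square$$

LEMMA 4.4. *A finite run that updates at most $n$ distinct states has at most $\binom{n+h}{n}-1$ updates that are $h$-novel.*

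PROOF. We use induction on $n+h$. The cases $n=0$ and $h=0$ are clear, and we may assume that exactly $n$ states are updated. Cut the run at the first update of the last of these states to appear. The prefix before that update involves $n-1$ states, so it has at most $\binom{n-1+h}{n-1}-1$ updates that are $h$-novel.

Regard the suffix after that update as a new run with fresh leaves. The original terms are recovered by substituting, for each fresh leaf, the term held by its state at the start of the suffix. We claim that if two terms or subterms of the new run agree to depth $k$, then their substituted versions agree to depth $k+1$.

For $k=0$, consider their state. If it is one of the $n$ updated states, both substituted terms are compound. If it is not, both are leaves. Either way they agree to depth 1. For $k\ge1$, two leaves become identical terms, and two compound terms are handled by applying the claim for $k-1$ to their arguments.

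An $h$-novel update in the suffix is therefore $(h-1)$-novel in the new run. The total is at most

$$\left[\binom{n-1+h}{n-1}-1\right]+1+\left[\binom{n+h-1}{n}-1\right]=\binom{n+h}{n}-1. \qquad\square$$

PROOF OF THEOREM 4.3. By Lemma 4.3, every update of size greater than $\epsilon$ is $h$-novel. Apply Lemma 4.4 with $n=d$ to each finite prefix of the run. □

PROOF OF THEOREM 4.4. Let $n=\lfloor d/3\rfloor$ and $m=\lfloor h/3\rfloor$, and take states $x_j,y_j,w_j$ for $1\le j\le n$. Each of their controls costs 1, and leads to a designated state with probability $\gamma$ and to $t$ otherwise. The designated state of $y_j$ is $x_j$, and that of $w_j$ is $y_j$. The state $x_j$ has one control for each $w_i$ with $i\le j$. Any leftover states move to $t$ at cost 1 and start at their optimal value.

On the $3n$ main states $J^*=\kappa$. An update replaces the error $e=J^*-J$ at a state by $\gamma$ times the largest error among its designated states. Start with $e(x_j)=\kappa$ for all $j$ and $e=0$ elsewhere. This vector is admissible.

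For $0\le k<m$ we define a procedure $\mathrm{Visit}(j,k)$. It is called when $e(x_j)=\kappa\gamma^{3k}$, when $e(x_i)=0$ for $i>j$, and when $e$ vanishes on all the states $y_i$ and $w_i$.

1. Update $y_j,x_j,w_j,y_j$ in this order. The new errors are $\kappa\gamma^{3k+1}$, $0$, $\kappa\gamma^{3k+2}$, and $0$.
2. If $k+1<m$, update $x_j,\dots,x_n$. Each error goes from 0 to $\kappa\gamma^{3k+3}$.
3. Update $w_j$. Its error returns to 0.
4. If $k+1<m$, call $\mathrm{Visit}(i,k+1)$ for $i=n,n-1,\dots,j$.

By downward induction on $k$, a call leaves $x_1,\dots,x_{j-1}$ untouched and ends with zero error at all other states. The same induction shows that every recursive call meets the stated conditions.

Run $\mathrm{Visit}(j,0)$ for $j=n,\dots,1$. Every update has size at least $\kappa\gamma^{3m-1}\ge\kappa\gamma^{h-1}>\epsilon$. The calls correspond to the nondecreasing sequences in $\{1,\dots,n\}$ of lengths $1,\dots,m$, and there are $\binom{n+m}{n}-1$ of these. Each call makes at least five updates of its own, so the total is at least $\binom{n+m}{n}$. □

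**5. A simple rule with polynomial convergence time.** When the initial vector is known to be admissible, one can recover (d) by refusing to lower any value, in the spirit of Mérő [13]. A much smaller change is enough. In Theorem 4.1, rule R1 switches between raising and lowering values for the sake of exponentially small gains, and it suffices to forbid such switches.

Let $R^+$ and $R^-$ be the sup norms of the positive and negative parts of $TJ-J$. Fix $0<\theta\le1/2$.

R3. Keep a direction $\sigma\in\{+,-\}$. Before each update, reverse $\sigma$ if $R^\sigma<(1-\theta)R^{-\sigma}$. Then update a state whose residual has sign $\sigma$ and absolute value $R^\sigma$.

Every update of R3 has at least $1-\theta$ times the largest available size.

Consider a moment at which $J$ is admissible and $\|TJ-J\|=R>0$. Take the updates made until this norm first falls to $R/2$ or less, and divide them into maximal blocks of constant direction. By (c), each value stays in $[J^*(s)-\kappa R,\ J^*(s)]$. Within a block all changes have the same sign and exceed $R/4$ in size. So a block has at most $4d\kappa$ updates.

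An upward update can only raise the residuals of the other states, and it leaves its own residual nonnegative. Hence it does not increase $R^-$. Likewise, a downward update does not increase $R^+$. So $R^{-\sigma}$ is nonincreasing within a block, and the second block starts with $\|TJ-J\|\le R$.

Every block after the first starts with $R^{-\sigma}<(1-\theta)R^\sigma$. It follows that block $k\ge2$ starts with $\|TJ-J\|\le(1-\theta)^{k-2}R$. This norm must exceed $R/2$, so $k<2+(\ln2)/\theta<2/\theta$. The norm of the residual is therefore halved within $8d\kappa/\theta$ updates. Repeating the argument and using (1), we obtain the following.

THEOREM 5.1. *Let $0<\epsilon<\|J^*\|$. From any admissible vector,* R3 *reaches error $\epsilon$ within*

$$\frac{8d\kappa}{\theta}\left\lceil\log_2\frac{\kappa\|J^*\|}{\epsilon}\right\rceil$$

*updates.*

The argument also applies to a model with discount factor $\beta$ and an arbitrary initial vector. There the error never increases and is at most $R/(1-\beta)$, so each value stays in an interval of length $2R/(1-\beta)$. Each halving then takes at most $16|S|/(\theta(1-\beta))$ updates.

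**6. Summary and conclusions.** Admissible and consistent vectors give the same worst-case guarantee for synchronous value iteration. For prioritized updates they do not: a single inconsistent state can make the number of updates exponential, even though $\|J^*\|/\underline g$ is linear in the number of states. Over all orders, the $L_1$ count of [5, 6] must be replaced by a binomial coefficient, which is tight up to a constant factor in the exponent.

The example for R1 and R2 uses exponentially small differences between residuals. Theorem 5.1 shows that ignoring such differences when changing direction makes R1 polynomial. It is open whether the unmodified rules are polynomial after a random perturbation of the model.

Two further questions remain. Our delays come from stochastic transitions, and we do not know whether a lower bound valid for all tie-breaking holds on deterministic models. We also do not know how close Corollary 4.1 is to the truth when $\kappa$ and $|S|$ have very different orders of magnitude.

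**References**

[1] Andre, D., N. Friedman, R. Parr. 1998. Generalized prioritized sweeping. *Advances in Neural Information Processing Systems* **10** 1001–1007.

[2] Balaji, N., S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. 2019. On the complexity of value iteration. *Proc. ICALP*. arXiv:1807.04920.

[3] Bertsekas, D., J. Tsitsiklis. 1989. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, Englewood Cliffs, NJ.

[4] Bertsekas, D., J. Tsitsiklis. 1991. An analysis of stochastic shortest path problems. *Math. Oper. Res.* **16** 580–595.

[5] Bonet, B. 2007. On the speed of convergence of value iteration on stochastic shortest-path problems. *Math. Oper. Res.* **32** 365–373.

[6] Bonet, B., H. Geffner. 2003. Faster heuristic search algorithms for planning with uncertainty and full feedback. *Proc. IJCAI*, 1233–1238.

[7] Frommer, A., D. B. Szyld. 2023. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *Numer. Algorithms* **92** 639–664.

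[8] Hansen, E. A. 2011. Suboptimality bounds for stochastic shortest path problems. *Proc. UAI*. arXiv:1202.3729.

[9] Johnson, D. B. 1973. A note on Dijkstra's shortest path algorithm. *J. Assoc. Comput. Mach.* **20** 385–388.

[10] Li, L., M. L. Littman. 2008. Prioritized sweeping converges to the optimal value function. Technical Report DCS-TR-631, Rutgers University.

[11] Lincoln, B., A. Rantzer. 2006. Relaxing dynamic programming. *IEEE Trans. Automat. Control* **51** 1249–1260.

[12] Martelli, A. 1977. On the complexity of admissible search algorithms. *Artificial Intelligence* **8** 1–13.

[13] Mérő, L. 1984. A heuristic search algorithm with modifiable estimate. *Artificial Intelligence* **23** 13–27.

[14] Moore, A. W., C. G. Atkeson. 1993. Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning* **13** 103–130.

[15] Ng, A. Y., D. Harada, S. Russell. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. *Proc. ICML*, 278–287.

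[16] Schmalz, J., F. Trevizan. 2024. Efficient constraint generation for stochastic shortest path problems. *Proc. AAAI*. arXiv:2401.14636.

[17] Wingate, D., K. D. Seppi. 2005. Prioritization methods for accelerating MDP solvers. *J. Machine Learning Res.* **6** 851–881.
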